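# Optimal Step Sizes for Overlapping Subspace Correction on Quadratic Problems in Õ(√κ\*) Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Parallel subspace correction adds up corrections computed on several, possibly overlapping, subspaces. Its speed depends on the step size given to each of them. For a strictly convex quadratic objective, let $\kappa^*$ be the smallest condition number that any choice of step sizes attains. We give a randomized algorithm that finds step sizes with condition number at most $(1+\varepsilon)\kappa^*$ in $\tilde O(\sqrt{\kappa^*})$ rounds, each costing as much as one parallel correction. It needs the local solvers in factored form, one trace per block within a factor of two, and a crude upper bound on $\kappa^*$. The hidden factor is polynomial in $1/\varepsilon$ and in logarithms of the problem parameters. The best earlier bound of this type was $\tilde O((\kappa^*)^{3/2})$, and we show that the exponent $1/2$ is optimal. The algorithm also approximately solves mixed packing–covering semidefinite programs in factored form with $\tilde O(\sqrt\kappa)$ matrix–vector products, provided that some solution has its covering eigenvalues in $[1,\kappa]$.

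**Keywords** subspace correction · overlapping domain decomposition · step size · optimal scaling · positive semidefinite programming

## 1 Introduction

We are concerned with the quadratic problem
$$\min_{x\in\mathbb R^n} f(x):=\tfrac12x^TAx-q^Tx,\qquad A\succ0, \tag{1}$$
and a decomposition $\mathbb R^n=X_1+\dots+X_p$ whose subspaces may overlap arbitrarily. Write $X_i=\operatorname{range}(V_i)$ with $V_i\ne0$. The parallel subspace correction (PSC) method with step sizes $\lambda\in\mathbb R^p_+$ searches along
$$d=\sum_{i=1}^p\lambda_id_i,\qquad d_i=-V_iV_i^T\nabla f(x).$$
If $V_i^TAV_i=I$, then $d_i$ is the exact minimizing correction in $X_i$. If $V_i^TV_i=I$, it is a block gradient step.

Put
$$C_i=A^{1/2}V_i,\qquad M_i=C_iC_i^T,\qquad M(\lambda)=\sum_i\lambda_iM_i .$$
When $M(\lambda)$ has condition number $\kappa$, PSC with exact line search needs $O(\kappa)$ iterations per digit, and its conjugate gradient acceleration needs $O(\sqrt\kappa)$. The best step sizes therefore attain
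$$\kappa^*=\min_{\lambda\ge0}\operatorname{cond}M(\lambda). \tag{2}$$
We show that, up to polylogarithmic factors, finding nearly optimal step sizes costs no more than the conjugate gradient bound for one solve with them.

### 1.1 Step Sizes in Domain Decomposition

The classical theory for convex problems requires step sizes with sum at most one [22]. Dong, Liu, Wen and Yuan [6] replaced this rule by an Armijo line search and gave each block its own Barzilai–Borwein parameter. In their experiments, overlap helped when it was placed on the columns of small norm. They asked for a more efficient general overlapping scheme.

Problem (2) is a precise version of that question for quadratic objectives. One lists candidate blocks, with any widths of overlap, and lets the step sizes choose among them. Since $\lambda_i=0$ is allowed, $\kappa^*$ is at most the optimal condition number of every subfamily. The choice can matter greatly. For $A=I$ and the blocks $\{j\}$, $1\le j\le n$, and $\{1,j\}$, $2\le j\le n$, exact corrections with equal steps give condition number $n/2$, while $\kappa^*=1$.

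Backtracking on a common step size is studied in [18], and optimal weights for sparse grids in [10]. Multipreconditioned conjugate gradients [5] optimize $p$ coefficients at each iteration for one right-hand side, using $p$ products with $A$ each time.

Let $V=[V_1,\dots,V_p]$ have $N$ columns, and let $C=[C_1,\dots,C_p]$. We count products with
$$H=C^TC=V^TAV,$$
the semidefinite matrix of Griebel [9]. One product applies all $V_i$ in parallel, then $A$, then all $V_i^T$. This is the cost of one PSC iteration.

### 1.2 The Optimal Scaling Problem

When the $V_i$ are the coordinate vectors, (2) is optimal diagonal preconditioning. When the $C_i^T$ are the rows of a tall matrix, it is optimal row scaling, also called inner scaling. Both can be solved by semidefinite programming [19]. For diagonal preconditioning, multidimensional backtracking [17] attains the optimally preconditioned gradient descent rate up to a factor $O(\sqrt n)$.

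The closest work is that of Jambulapati, Li, Musco, Shiragur, Sidford and Tian [15]. Given the factors $C_i$, they solve (2) to a factor $1+\varepsilon$ with $\tilde O((\kappa^*)^{3/2})$ products. They ask whether $\sqrt{\kappa^*}$ is possible, and show that it would follow from a conjectured width-independent solver for a class of mixed packing–covering semidefinite programs. Such solvers exist for pure packing programs [2]. A claimed extension to the mixed case [14] was found to contain an error, as recorded in [15].

Overlap brings a specific difficulty. Without it, each error vector has a unique decomposition, and $e^TM(\lambda)^{-1}e$ is a separable function of $\lambda$. With it, $H$ is singular, and the best decomposition of $e$ changes with $\lambda$.

### 1.3 Our Contribution

Throughout, $\varepsilon,\delta\in(0,1/2]$. A number $x$ is *known within a factor of two* if we are given $\tau$ with $\tau\le x\le2\tau$.

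**Theorem 1** *Suppose that each $\operatorname{tr}M_i$ is known within a factor of two and that a bound $\bar\kappa\ge\kappa^*$ is given. There is a randomized algorithm that, with probability at least $1-\delta$, returns $\lambda\ge0$ with $\operatorname{cond}M(\lambda)\le(1+\varepsilon)\kappa^*$ after*
$$\sqrt{\kappa^*}\cdot\operatorname{poly}\big(\varepsilon^{-1},\log(N\bar\kappa/\delta)\big)$$
*products with $H$.*

For exact local solves, $\operatorname{tr}M_i=\dim X_i$ is known. We use exact arithmetic and count scalar operations, including solving a cubic equation, at unit cost. The remaining work is then $N$ times a bound of the same form. In particular, a nearly optimal row scaling of a matrix $B$ of full column rank takes $\tilde O(\operatorname{nnz}(B)\sqrt{\kappa^*})$ operations. Theorem 3 in Section 4 shows that the exponent $1/2$ cannot be lowered.

We prove a more general statement, which allows extra constraints such as budgets on the step sizes. Let $C=[C_1,\dots,C_p]$ be any matrix with $n$ rows, rank $n$ and nonzero blocks. Let $D=[D_1,\dots,D_p]$ be a second block matrix, and put $P_i=D_iD_i^T$ and $P(\lambda)=\sum_i\lambda_iP_i$. From now on, $N\ge2$ bounds the total number of columns of $C$ and $D$. A *round* is one product with $C^TC$ and one with $D^TD$.

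**Assumption 1** *The traces of all $M_i$ and $P_i$ are known within a factor of two. A number $\kappa$ is given for which some $\lambda^*\ge0$ satisfies*
$$P(\lambda^*)\preceq I,\qquad I\preceq M(\lambda^*)\preceq\kappa I.$$

**Theorem 2** *Under Assumption 1, there is a randomized algorithm that uses $\sqrt\kappa\cdot\operatorname{poly}(\varepsilon^{-1},\log(N\kappa/\delta))$ rounds and, with probability at least $1-\delta$, returns $\lambda\ge0$ with*
$$P(\lambda)\preceq I,\qquad(1-\varepsilon)I\preceq M(\lambda)\preceq\kappa I.$$

The proof does not use the width-independent solver conjectured in [15]. It has three steps.

1. Finding step sizes for a few given error vectors is a composite convex problem. We solve it by an accelerated PSC method whose own block steps grow during the run. A maximal inequality for increasing matrix sequences controls this growth.
2. Step sizes fitted to a few random errors need not work for other errors. We show that they do work on average after logarithmically many refits, each with fresh samples and a doubled proximal penalty.
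3. Matrix multiplicative weights turn this average guarantee into a spectral one.

### 1.4 Organization

Section 2 carries out the first step. Section 3 carries out the other two and proves Theorem 2. Section 4 contains the proof of Theorem 1 and the lower bound, and Section 5 concludes.

## 2 The Case of a Few Error Vectors

Assumption 1 holds throughout Sections 2 and 3. We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_r$ for the Schatten norm. The symbol $\tilde O$ hides factors polynomial in $\varepsilon^{-1}$ and $\log(N\kappa/\delta)$. Given $\lambda$, the diagonal matrix $\Lambda$ repeats $\lambda_i$ along block $i$.

### 2.1 Normalization and Random Estimates

Replace $D_i$ by $D_i\oplus\kappa^{-1/2}C_i$, so that $P_i$ becomes $P_i\oplus\kappa^{-1}M_i$. This preserves Assumption 1, and a product with the new $D^TD$ takes one round. Next, rescale each pair $(M_i,P_i)$ by a common factor so that $1\le\operatorname{tr}P_i\le2$. Then, for all $\lambda\ge0$,
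$$\operatorname{tr}M_i\le2\kappa,\qquad \|M(\lambda)\|\le\kappa\|P(\lambda)\|,\qquad \sum_i\lambda_i\le N\|P(\lambda)\|. \tag{3}$$

Fix $\sigma=\varepsilon/30$, and let $r$ be the least even integer with $r\ge2\sigma^{-1}\log N$. Then $r\ge4$ and $N^{2/r}\le1+2\sigma$. Define
$$\Phi(\lambda)=\operatorname{tr}P(\lambda)^r,\qquad c_i(\lambda)=\operatorname{tr}\big(P_iP(\lambda)^{r-1}\big),\qquad \Pi(\lambda)=\tfrac12\|P(\lambda)\|_r^2 .$$
We have $\Phi=\sum_i\lambda_ic_i$ and $\partial_i\Pi=\Phi^{2/r-1}c_i$.

Let $G$ have $s$ columns and independent $\mathcal N(0,1/s)$ entries. For a fixed matrix $B$ and $0<\gamma<1$, it is known [20] that
$$\Pr\Big(\big||BG|^2-|B|^2\big|>\gamma|B|^2\Big)\le2e^{-s\gamma^2/8}. \tag{4}$$
All randomness enters through (4), with a fresh $G$, with $B$ determined by the past, and with $1/\gamma=\tilde O(1)$. The number of uses is polynomial in $N,\kappa,\varepsilon^{-1}$ and does not depend on $s$. Hence, for a suitable $s=\tilde O(1)$, all estimates are accurate with probability at least $1-\delta$. **Every statement below about an algorithm refers to this event.** A run that exceeds its stated cost is stopped.

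For $\lambda>0$, put $W=\Lambda^{1/2}D^TD\Lambda^{1/2}$. Since $W^r=\Lambda^{1/2}D^TP(\lambda)^{r-1}D\Lambda^{1/2}$, the number $\lambda_ic_i(\lambda)$ is the squared Frobenius norm of the $i$-th block row of $W^{r/2}$. Computing $W^{r/2}G$ therefore estimates all $c_i$, and hence $\Phi$ and $\nabla\Pi$, to small relative error in $\tilde O(1)$ rounds.

The matrix $C$ itself is never needed. We represent $v=Cy\in\mathbb R^n$ by $y$ and use
$$C^Tv=Hy,\qquad M(\lambda)v=C(\Lambda Hy),\qquad |v|^2=y^THy .$$

### 2.2 Two Matrix Inequalities

Put $\theta=1+1/r$. The first lemma is of a kind familiar from packing solvers [2, 16].

**Lemma 1** *If $0<\lambda\le\lambda'\le\theta\lambda$, then $\Phi(\lambda')-\Phi(\lambda)\le2r\sum_ic_i(\lambda)(\lambda_i'-\lambda_i)$.*

*Proof* Restrict all matrices to the range of $P(\lambda)$. Let $\Delta=P(\lambda')-P(\lambda)$, $Y=P(\lambda)+t\Delta$ and $g(t)=\operatorname{tr}Y^r$ for $t\in[0,1]$. From $0\preceq\Delta\preceq Y/r$ we get $\Delta Y^{-1}\Delta\preceq\Delta/r$. In an eigenbasis of $Y$, with eigenvalues $\mu_a>0$,
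$$g''=r\sum_{a,b}\Delta_{ab}^2\sum_{k=0}^{r-2}\mu_a^k\mu_b^{r-2-k}.$$
For $0\le k\le r-2$,
$$\mu_a^k\mu_b^{r-2-k}+\mu_b^k\mu_a^{r-2-k}\le\mu_a^{-1}\mu_b^{r-1}+\mu_b^{-1}\mu_a^{r-1}.$$
It follows that
$$g''\le r(r-1)\operatorname{tr}(\Delta Y^{-1}\Delta Y^{r-1})\le r\operatorname{tr}(\Delta Y^{r-1})=g'.$$
Thus $g(1)-g(0)\le(e-1)g'(0)\le2g'(0)$. ∎

The numbers $c_i(\lambda)$ need not increase with $\lambda$. The dyadic argument of Rademacher and Menshov nevertheless controls their running maxima.

**Lemma 2** *Let $0<\lambda^1\le\dots\le\lambda^J$ with $J\le2^m$. For every $\nu\ge0$,*
$$\sum_i\nu_i\max_jc_i(\lambda^j)\le(m+1)^2\,\|P(\nu)\|\,\operatorname{tr}P(\lambda^J)^{r-1}.$$

*Proof* By repeating the last vector, assume $J=2^m$. Put $\beta=(r-1)/2\ge1$, $Y_0=0$ and $Y_j=P(\lambda^j)^\beta$.

Let $1\le j<k$, and let $v$ be a unit eigenvector of $P(\lambda^j)$ with eigenvalue $\mu$. Jensen's inequality gives $v^TY_kv\ge(v^TP(\lambda^k)v)^\beta\ge\mu^\beta$. Hence $\operatorname{tr}(Y_jY_k)\ge|Y_j|^2$, and so
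$$|Y_k-Y_j|^2\le|Y_k|^2-|Y_j|^2\qquad(0\le j<k). \tag{5}$$

For a dyadic interval $\mathcal I=(j,k]$ write $Y_{\mathcal I}=Y_k-Y_j$. Each $Y_j$ is a sum of at most $m+1$ such increments. Therefore
$$c_i(\lambda^j)=|D_i^TY_j|^2\le(m+1)\sum_{\mathcal I}|D_i^TY_{\mathcal I}|^2,$$
where the sum runs over all dyadic intervals. Also $\sum_i\nu_i|D_i^TY_{\mathcal I}|^2\le\|P(\nu)\|\,|Y_{\mathcal I}|^2$. By (5), the terms $|Y_{\mathcal I}|^2$ on each of the $m+1$ dyadic levels sum to at most $|Y_J|^2$. ∎

### 2.3 A PSC Method with Growing Step Sizes

For a matrix $e$ with $n$ rows, define
$$F_e(\lambda)=\operatorname{tr}\,e^T(M(\lambda)+\sigma I)^{-1}e=\min_y\Big\{\frac{|Cy-e|^2}{\sigma}+\sum_i\frac{|y_i|^2}{\lambda_i}\Big\}. \tag{6}$$
Here $y_i$ is the $i$-th block row of $y$, and it must vanish if $\lambda_i=0$. The second expression is the ridge regression identity, which also links optimal design to the group LASSO [21]. It shows that $F_e$ is convex.

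In this subsection and the next, $e\in\mathbb R^{n\times s}$ is given by a representative, and
$$|e|^2\le2,\qquad t>0,\qquad w\ge0,\qquad\|P(w)\|\le3. \tag{7}$$
For a vector $a\ge0$, let $\psi_i(\mu)=a_i\mu+t(\mu-w_i)^2$ and $\psi(\lambda)=\sum_i\psi_i(\lambda_i)$. By (6), minimizing $F_e+\psi$ amounts to minimizing
$$\varphi(y)=\varphi_0(y)+\sum_ih_i(y_i),$$
where
$$\varphi_0(y)=\frac{|Cy-e|^2}{\sigma},\qquad h_i(y_i)=\min_{\mu\ge0}\Big\{\frac{|y_i|^2}{\mu}+\psi_i(\mu)\Big\}.$$
Each $h_i$ is finite, convex and smallest at $0$. Consequently,
$$\varphi(0)-\inf\varphi\le2/\sigma. \tag{8}$$
Evaluating the proximal map of $h_i$ reduces to a cubic equation in $\mu$.

Given a horizon $T$, set
$$\alpha_k=\frac{\sigma k}{8\kappa},\qquad S_k=\sum_{j=1}^k\alpha_j,\qquad\rho=\frac{8(r+1)^2S_T}{\sigma}.$$
Let $\hat c(b)$ denote a fresh estimate with $c(b)\le\hat c(b)\le2c(b)$.

Algorithm 1 is an accelerated proximal gradient method in the form given by Tseng [24]. A block enlarges its step when it has moved far compared with $c_i$. Tying a step size to the distance travelled is an idea also used in [13].

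**Algorithm 1: Accelerated PSC with growing step sizes**

Set $x^0=z^0=0$, $b_i=1/(2p)$ and $\bar c=\hat c(b)$. For $k=1,\dots,T$:

1. Set $y^k=(S_{k-1}x^{k-1}+\alpha_kz^{k-1})/S_k$, and define
$$z_i(\eta)=\operatorname*{argmin}_z\Big\{\alpha_k\big(\langle\nabla_i\varphi_0(y^k),z\rangle+h_i(z)\big)+\frac{|z-z_i^{k-1}|^2}{2\eta}\Big\}.$$
2. Set $\eta^k=b$ and $\mathcal J=\{1,\dots,p\}$.
3. Replace $\mathcal J$ by $\{i\in\mathcal J:|z_i(b_i)|^2>\rho b_i^2\bar c_i\}$. If $\mathcal J=\emptyset$, go to step 5.
4. For $i\in\mathcal J$, set $\eta_i^k=b_i$ and then $b_i=\theta b_i$. Set $\bar c=\max\{\bar c,\hat c(b)\}$ componentwise, and return to step 3.
5. Set $z_i^k=z_i(\eta_i^k)$ for all $i$, and $x^k=(S_{k-1}x^{k-1}+\alpha_kz^k)/S_k$.

Each $\eta_i^k$ is nondecreasing in $k$. For a run ending at iteration $K$, put
$$\omega_i^k=\frac1{\eta_i^k}-\frac1{\eta_i^{k+1}}\ \ (k<K),\qquad\omega_i^K=\frac1{\eta_i^K},\qquad Q=\sum_{i,k}\omega_i^k|z_i^k|^2 .$$

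**Lemma 3** *If $\|P(\eta^K)\|\le2$, then for every $u$,*
$$S_K\big(\varphi(x^K)-\varphi(u)\big)\le\sum_{i,k}\omega_i^k\langle u_i,z_i^k\rangle-\frac Q2. \tag{9}$$
*This remains true if the inner loop of iteration $K$ is stopped early.*

*Proof* Let $d=z^k-z^{k-1}$. By (3), $|Cd|^2\le2\kappa\sum_i|d_i|^2/\eta_i^k$. Moreover, $x^k-y^k=\alpha_kd/S_k$ and $\alpha_k^2/S_k\le\sigma/(4\kappa)$. Let $\ell_k$ be the linearization of $\varphi_0$ at $y^k$. Then
$$S_k\varphi_0(x^k)\le S_{k-1}\ell_k(x^{k-1})+\alpha_k\ell_k(z^k)+\sum_i\frac{|d_i|^2}{2\eta_i^k}.$$
Now use $\ell_k\le\varphi_0$, the convexity of the $h_i$, and the strong convexity of the subproblems defining $z_i^k$. They give
$$S_k\varphi(x^k)\le S_{k-1}\varphi(x^{k-1})+\alpha_k\varphi(u)+\sum_i\frac{|u_i-z_i^{k-1}|^2-|u_i-z_i^k|^2}{2\eta_i^k}.$$
The $i$-th fraction equals $(\zeta_i^k-\zeta_i^{k-1})/\eta_i^k$, where $\zeta_i^k=\langle u_i,z_i^k\rangle-|z_i^k|^2/2$ and $\zeta_i^0=0$. Summing over $k$ by parts gives (9). ∎

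The negative term in (9) pays for all enlargements of the steps.

**Lemma 4** *Throughout Algorithm 1, $\Phi(b)\le2$. In particular, $\|P(b)\|\le2$.*

*Proof* Initially $\operatorname{tr}P(b)\le1$, so $\Phi(b)\le1$. Suppose that the claim holds before some execution of step 4 in iteration $K$. For the analysis, go directly to step 5 after that execution and end the run. The vector $\eta^K$ is at most the previous $b$, so Lemma 3 applies. Taking $u=0$ and using (8) gives $Q\le4S_T/\sigma$.

Consider a block $i$ that was enlarged in an iteration $k\le K$. At its last enlargement in that iteration, the test in step 3 gave
$$\bar c_i<\frac{|z_i^k|^2}{\rho(\eta_i^k)^2}.$$
This value of $\bar c_i$ bounds $c_i(b)$ before each of its enlargements in that iteration. These increase $b_i$ by at most $\theta\eta_i^k$ in total. If $k<K$, then $\eta_i^{k+1}\ge\theta\eta_i^k$. In all cases, therefore, $\omega_i^k\ge1/((r+1)\eta_i^k)$.

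The contribution of the pair $(i,k)$ to the bounds from Lemma 1 is thus at most
$$\frac{2r\theta|z_i^k|^2}{\rho\eta_i^k}\le\frac{2(r+1)^2}{\rho}\,\omega_i^k|z_i^k|^2 .$$
Summing gives $\Phi(b)\le1+2(r+1)^2Q/\rho\le2$. ∎

**Proposition 1** *Assume (7), and let $a\ge0$ and $0<\gamma<1$ with $1/\gamma=\tilde O(1)$. In $\tilde O(\sqrt\kappa)$ rounds one can find $\mu\ge0$ with $\|P(\mu)\|=\tilde O(1)$ such that*
$$F_e(\mu)+\psi(\mu)\le F_e(\nu)+\psi(\nu)+\gamma\qquad\text{for all }\nu\ge0\text{ with }\|P(\nu)\|\le2 .$$
*Both $\tilde O$ bounds are independent of $a$, $t$ and $w$.*

*Proof* **Cost.** Put $L=\log(4N^2)$. Lemma 4 and (3) give $1/(2p)\le b_i\le2N$. Each block is therefore enlarged at most $(r+1)L$ times. Since $\mathcal J$ only shrinks within an iteration, step 4 runs at most $(r+1)L$ times per iteration. One iteration thus takes $\tilde O(1)$ rounds.

From here on, $b$ and $\bar c$ denote the final values. Let $m=\lceil\log_2(1+T(r+1)L)\rceil$ and $\Gamma=8(m+1)^2$. Hölder's inequality gives $\operatorname{tr}P(b)^{r-1}\le N^{1/r}\Phi(b)^{1-1/r}\le4$. By Lemma 2,
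$$\sum_i\nu_i\bar c_i\le\Gamma\|P(\nu)\|\qquad(\nu\ge0). \tag{10}$$

**Size of the iterates.** Put $\chi_i=\sqrt{\rho\bar c_i}$. We prove by induction on $k$ that
$$|z_i^k|\le2\eta_i^k\chi_i. \tag{11}$$
If block $i$ is not enlarged in iteration $k$, this follows from step 3. Otherwise the block left $\mathcal J$ when $z^+=z_i(\theta\eta_i^k)$ was tested, so $|z^+|\le\theta\eta_i^k\chi_i$.

By its optimality condition, $z^+$ also solves the local subproblem with step $\eta_i^k$ and centre $\theta^{-1}z_i^{k-1}+(1-\theta^{-1})z^+$. Proximal maps are nonexpansive, so $|z_i^k-z^+|\le|z^+-z_i^{k-1}|/(r+1)$. Since $r\ge4$,
$$|z_i^k|\le\Big(\theta+\frac{\theta+2}{r+1}\Big)\eta_i^k\chi_i\le2\eta_i^k\chi_i .$$

**Objective value.** Fix $\nu$ with $\|P(\nu)\|\le2$, and let $u$ attain the minimum in (6) for $\nu$. Then $\varphi(u)\le F_e(\nu)+\psi(\nu)$ and $\sum_i|u_i|^2/\nu_i\le2/\sigma$. The inequality $1-x\le-\log x$ gives $\sum_k\omega_i^k\eta_i^k\le1+L$. Let $\bar x$ be the final iterate $x^T$. By (9)–(11) and the Cauchy–Schwarz inequality,
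$$\varphi(\bar x)-\varphi(u)\le\frac{2(1+L)}{S_T}\sum_i|u_i|\chi_i\le\frac{4(1+L)(r+1)}{\sigma}\sqrt{\frac{8\Gamma}{S_T}} .$$
Choose the least $T$ for which the right side is at most $\gamma/2$. Since $S_T=\sigma T(T+1)/(16\kappa)$, we have $T=\tilde O(\sqrt\kappa)$, while $S_T$, $\rho$ and $\Gamma$ are $\tilde O(1)$.

**Recovery of $\mu$.** Let $\tilde\mu_i$ attain the minimum defining $h_i(\bar x_i)$, and set
$$\mu_i=\min\{\tilde\mu_i,\ w_i+Bb_i\},\qquad B=16\rho\Gamma/\gamma .$$
Then $\|P(\mu)\|\le3+2B$. The function $\psi_i$ is nondecreasing on $[w_i,\infty)$, so $\psi_i(\mu_i)\le\psi_i(\tilde\mu_i)$. Since $\bar x$ is a convex combination of the $z^k$, (11) gives $|\bar x_i|\le2b_i\chi_i$. By (6) and (10),
$$F_e(\mu)+\psi(\mu)\le\varphi(\bar x)+\sum_i\frac{|\bar x_i|^2}{Bb_i}\le\varphi(\bar x)+\frac{8\rho\Gamma}{B}=\varphi(\bar x)+\frac\gamma2 .\qquad∎$$

### 2.4 The Packing Term

Conditional gradient steps replace the linear term $\langle a,\lambda\rangle$ by $\Pi(\lambda)$. Let
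$$R(\lambda)=\Pi(\lambda)+t|\lambda-w|^2 .$$

**Proposition 2** *Assume (7), and let $0<\gamma<1$ with $1/\gamma=\tilde O(1)$ and $\log(2+t)=\tilde O(1)$. In $\tilde O(\sqrt\kappa)$ rounds one can find $\lambda>0$ such that*
$$F_e(\lambda)+R(\lambda)\le F_e(\nu)+R(\nu)+\gamma\qquad\text{for all }\nu\ge0\text{ with }\|P(\nu)\|_r\le2 .$$

*Proof* It suffices to obtain the error $5\gamma$. Let $B_1=\tilde O(1)$, with $B_1\ge2$, bound $\|P(\mu)\|_r$ for all outputs of Proposition 1. Put $\tau=\gamma/(2rB_1^2)$.

Start from $\lambda_i=1/(2p)$ and repeat the following step. Estimate $\nabla\Pi(\lambda)$ by a vector $a$ with componentwise relative error at most $\gamma/B_1^2$. Obtain $\mu$ from Proposition 1, and move to $\lambda^+=(1-\tau)\lambda+\tau\mu$. All iterates are positive and satisfy $\|P(\lambda)\|_r\le B_1$.

By Hölder's inequality, $\langle\nabla\Pi(\lambda),\mu\rangle\le\|P(\lambda)\|_r\|P(\mu)\|_r\le B_1^2$, and the same bound holds for $\nu$. Writing $\Psi_0=F_e+t|\cdot-w|^2$, we get
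$$\Psi_0(\mu)+\langle\nabla\Pi(\lambda),\mu\rangle\le\Psi_0(\nu)+\langle\nabla\Pi(\lambda),\nu\rangle+3\gamma .$$
The function $\frac12\|\cdot\|_r^2$ is $(r-1)$-smooth with respect to $\|\cdot\|_r$ [3]. Hence
$$\Pi(\lambda^+)\le\Pi(\lambda)+\tau\langle\nabla\Pi(\lambda),\mu-\lambda\rangle+2r\tau^2B_1^2.$$
For $\Psi=\Psi_0+\Pi$, convexity of both terms now yields
$$\Psi(\lambda^+)\le(1-\tau)\Psi(\lambda)+\tau\big(\Psi(\nu)+4\gamma\big).$$
By (3), the initial value of $\Psi$ is at most $2/\sigma+1+16tN^2$. Thus $\tilde O(1)$ steps suffice. ∎

## 3 The General Case

### 3.1 From a Few Samples to the Average Error

Call an $n\times N$ matrix $E$ *accessible* if, for any vector $\xi$, a representative of $E\xi$ can be computed in $\tilde O(\sqrt\kappa)$ rounds. Matrices with fewer columns are padded with zeros.

We wish to minimize $F_E+\Pi$, but can afford only $\tilde O(1)$ columns. Replacing $E$ by $EG$ is not justified by (4) alone, because the resulting minimizer depends on $G$.

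Instead we apply (4) at a single point that does not depend on $G$, namely an exact proximal point. The entries of $\nabla F_E$ at that point are, up to sign, squared norms. The sample therefore preserves each of them to relative accuracy. The doubling of the penalty follows the recursive regularization and localization techniques of stochastic optimization [1, 8].

**Proposition 3** *For every accessible $E\ne0$, one can find in $\tilde O(\sqrt\kappa)$ rounds a vector $\lambda>0$ with*
$$\frac{F_E(\lambda)}{|E|^2}+\Pi(\lambda)\le\frac32+4\sigma . \tag{12}$$

*Proof* Using (4), rescale $E$ so that $(1+\sigma)^{-1}\le|E|^2\le1$. Put $J=F_E+\Pi$. It suffices to reach $J(\lambda)\le\frac32+2\sigma$. Choose $\gamma$, with $1/\gamma=\tilde O(1)$, such that
$$(16k_0+2)\gamma\le\sigma,\qquad\text{where }k_0=\Big\lceil\log_2\frac{512N^3\kappa^2}{\sigma^4\gamma^2}\Big\rceil .$$
Set $w^0=0$ and $t_k=2^k\gamma/N^2$. For $k=0,\dots,k_0$, draw a fresh $G$, and let $w^{k+1}$ be the output of Proposition 2 for $e=EG$, $t=t_k$ and $w=w^k$. Return $w^{k_0+1}$.

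For the analysis, let $\nu^k$ attain
$$v_k=\min_{\lambda\ge0}\big\{J(\lambda)+t_k|\lambda-w^k|^2\big\}.$$
We have $F_E(\lambda^*)\le1$, $\Pi(\lambda^*)\le\frac12+\sigma$ and $|\lambda^*|\le N$. Thus $v_0\le\frac32+\sigma+\gamma$.

We claim that if $v_k\le2$ and $\|P(w^k)\|_r\le3$, then
$$\|P(w^{k+1})\|_r\le3\qquad\text{and}\qquad t_k|w^{k+1}-\nu^k|^2\le8\gamma . \tag{13}$$
Write $\nu=\nu^k$, $w^+=w^{k+1}$ and $Y=(M(\nu)+\sigma I)^{-1}$. The vectors $g=-\nabla F_E(\nu)$ and $\hat g=-\nabla F_e(\nu)$ have entries
$$g_i=|C_i^TYE|^2,\qquad\hat g_i=|C_i^TYEG|^2 .$$
Since $\nu$ is determined before $G$ is drawn, (4) gives
$$|\hat g_i-g_i|\le\gamma g_i,\qquad F_e(\nu)\le(1+\gamma)F_E(\nu),\qquad|e|^2\le2 .$$
Furthermore, $YM(\nu)Y\preceq Y$ implies $\langle g,\nu\rangle\le F_E(\nu)\le2$.

From $v_k\le2$ we get $\|P(\nu)\|_r\le2$. Proposition 2 therefore gives
$$F_e(w^+)+R(w^+)\le F_e(\nu)+R(\nu)+\gamma\le2+3\gamma\le3 . \tag{14}$$
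This proves the first half of (13).

Optimality of $\nu$ for $F_E+R$, together with the strong convexity of $R$, gives
$$R(w^+)\ge R(\nu)+\langle g,w^+-\nu\rangle+t_k|w^+-\nu|^2 . \tag{15}$$
In particular, $\langle g,w^+\rangle\le\langle g,\nu\rangle+R(w^+)\le5$. By convexity, $F_e(w^+)\ge F_e(\nu)-\langle\hat g,w^+-\nu\rangle$. Adding this to (15) and comparing with (14), we obtain
$$t_k|w^+-\nu|^2\le\gamma+\langle\hat g-g,w^+-\nu\rangle\le\gamma+\gamma\langle g,w^++\nu\rangle\le8\gamma .$$
This proves (13), with a bound that does not grow with $t_k$.

Using $\nu^k$ as a competitor in the next problem gives
$$v_{k+1}\le J(\nu^k)+2t_k|\nu^k-w^{k+1}|^2\le v_k+16\gamma .$$
By induction, for all $k\le k_0$ we have $v_k\le\frac32+\sigma+(16k+1)\gamma\le2$, and (13) holds.

On the segment from $\nu^{k_0}$ to $w^{k_0+1}$, we have $|\partial_iF_E|\le2\kappa/\sigma^2$ by (3), and $|\partial_i\Pi|\le3\|P_i\|_r\le6$. So $J$ is Lipschitz there with constant $8\kappa\sqrt N/\sigma^2$. By (13) and the choice of $k_0$,
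$$J(w^{k_0+1})\le v_{k_0}+\frac{8\kappa\sqrt N}{\sigma^2}\sqrt{\frac{8\gamma}{t_{k_0}}}\le v_{k_0}+\gamma\le\frac32+2\sigma .$$
The procedure accesses $E$ and calls Proposition 2 only $\tilde O(1)$ times. ∎

### 3.2 From the Average Error to Every Error

On an interval $[x_0,x_1]\subset(0,\infty)$, Chebyshev interpolation approximates $x^{-1}$ and $x^{-1/2}$ to relative error $\zeta$ with degree $O\big(\sqrt{x_1/x_0}\,\log(2x_1/(x_0\zeta))\big)$; see [23, Chapter 8].

Put $k_1=\lceil\log_2(2N\sqrt{2\kappa})\rceil$ and $\zeta=\min\{\sigma^2,1/(8k_1^2)\}$. Fix a polynomial $\pi_1$ of degree $\tilde O(\sqrt\kappa)$ with
$$(1-\zeta)\frac{\sigma}{x+\sigma}\le\pi_1(x)\le\frac{\sigma}{x+\sigma}\qquad(0\le x\le2\kappa). \tag{16}$$
Every output $\lambda$ of Proposition 3 has $\|P(\lambda)\|\le2$, so the spectrum of $M(\lambda)$ lies in this interval.

Because only $H$ is available, we must first construct a way to sample all directions of $\mathbb R^n$ evenly. The proof compares a successive correction with a parallel one, in the spirit of [11].

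**Lemma 5** *In $\tilde O(\sqrt\kappa)$ rounds one can construct an accessible $U$ with $(1-\sigma)I\preceq UU^T\preceq I$.*

*Proof* Let $E_1=C$. For $j=1,\dots,k_1$, apply Proposition 3 to $E_j$ to get $\lambda^j$. Put $K_j=\pi_1(M(\lambda^j))$ and $E_{j+1}=K_jE_j$. Then $0\prec K_j\preceq I$, and every $E_j$ is nonzero and accessible. Moreover,
$$|E_{j+1}|^2\le\sigma F_{E_j}(\lambda^j)\le2\sigma|E_j|^2\le\tfrac14|E_j|^2 .$$
By (3), $|C|^2\le2\kappa N$ and $CC^T\succeq M(\lambda^*)/N\succeq I/N$. Hence
$$\|K_{k_1}\cdots K_1\|\le2^{-k_1}N\sqrt{2\kappa}\le\tfrac12.$$

We have $I-K_{k_1}\cdots K_1=\sum_jK_{k_1}\cdots K_{j+1}(I-K_j)$. Every unit vector $v$ thus satisfies $\frac12\le\sum_j|(I-K_j)v|$. By (16),
$$(I-K_j)^2\preceq I-K_j\preceq\zeta I+M(\lambda^j)/\sigma.$$
For $\lambda=\sum_j\lambda^j$, the Cauchy–Schwarz inequality gives $\frac14\le k_1^2\zeta+k_1v^TM(\lambda)v/\sigma$. Consequently,
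$$\frac{\sigma}{8k_1}I\preceq M(\lambda)\preceq2k_1\kappa I .$$
Choose $\pi_2$ of degree $\tilde O(\sqrt\kappa)$ with $1-\sigma\le x\pi_2(x)^2\le1$ on $[\sigma/(8k_1),2k_1\kappa]$. Then $U=\pi_2(M(\lambda))C\Lambda^{1/2}$ has the required properties. ∎

*Proof of Theorem 2* We use the regret bound for matrix multiplicative weights [12]. Let $0\preceq K_j\preceq I$ be $n\times n$ matrices, let $0<\xi\le1$, and put
$$Y_j=\exp\Big(\xi\sum_{l<j}K_l\Big),\qquad Z_j=\frac{Y_j}{\operatorname{tr}Y_j}.$$
Then
$$\Big\|\frac1k\sum_{j=1}^kK_j\Big\|\le\frac1k\sum_{j=1}^k\operatorname{tr}(Z_jK_j)+\xi+\frac{\log n}{\xi k}. \tag{17}$$

Take $\xi=\sigma^2$ and $k=\lceil\sigma^{-4}\log N\rceil$. A Taylor polynomial $\pi_3$ of $\exp(x/2)$, of degree $\tilde O(1)$, satisfies $(1-\sigma)\exp(x)\le\pi_3(x)^2\le\exp(x)$ on $[0,\xi k]$. For $j=1,\dots,k$, apply Proposition 3 to the accessible matrix
$$E_j=\pi_3\Big(\xi\sum_{l<j}K_l\Big)U .$$
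Call the output $\lambda^j$, and set $K_j=\pi_1(M(\lambda^j))$. Applying $K_j$ needs only the stored vector $\lambda^j$, so the total cost is $\tilde O(\sqrt\kappa)$ rounds.

We have $(1-\sigma)^2Y_j\preceq E_jE_j^T\preceq Y_j$, and hence $Z_j\preceq(1-\sigma)^{-2}E_jE_j^T/|E_j|^2$. By (12),
$$\operatorname{tr}\big(Z_j(M(\lambda^j)+\sigma I)^{-1}\big)+\Pi(\lambda^j)\le\tfrac32+8\sigma .$$

Let $\bar\lambda$ be the mean of the $\lambda^j$, and put
$$\beta_1=\|(M(\bar\lambda)+\sigma I)^{-1}\|,\qquad\beta_2=\|P(\bar\lambda)\|_r .$$
By (16), $K_j\preceq\sigma(M(\lambda^j)+\sigma I)^{-1}\preceq K_j+\sigma^2I$. Operator convexity of the inverse and (17) give
$$\beta_1\le\frac1k\sum_j\operatorname{tr}\big(Z_j(M(\lambda^j)+\sigma I)^{-1}\big)+3\sigma .$$
Since $\Pi$ is convex, it follows that $\beta_1+\frac12\beta_2^2\le\frac32+11\sigma$. In particular, $\beta_1\le2$. The inequality of arithmetic and geometric means gives $\frac32(\beta_1\beta_2)^{2/3}\le\beta_1+\frac12\beta_2^2$, so $\beta_1\beta_2\le1+12\sigma$.

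Compute $\hat\beta\in[\beta_2,(1+\sigma)\beta_2]$ and return $\lambda=\bar\lambda/\hat\beta$. Then $P(\lambda)\preceq I$, and $M(\lambda)\preceq\kappa I$ by (3). The least eigenvalue of $M(\lambda)$ is
$$\frac{1-\sigma\beta_1}{\beta_1\hat\beta}\ge\frac{1-2\sigma}{(1+\sigma)(1+12\sigma)}\ge1-15\sigma\ge1-\varepsilon .\qquad∎$$

## 4 The Complexity of Finding Optimal Step Sizes

### 4.1 The Upper Bound

*Proof of Theorem 1* It suffices to obtain the factor $1+O(\varepsilon)$. Rescale the blocks so that $1\le\operatorname{tr}M_i\le2$. An optimal vector, scaled so that $I\preceq M(\lambda^*)\preceq\kappa^*I$, has entries at most $N\kappa^*$. Hence $M(\mathbf 1)\succeq I/(N\bar\kappa)$.

For $\kappa=1,1+\varepsilon,(1+\varepsilon)^2,\dots$, run the algorithm of Theorem 2 with $D=0$, within its cost bound. If it returns a nonnegative vector, add $\varepsilon/(2p)$ to each entry and call the result $\lambda$. In every case,
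$$M(\lambda)\succeq\vartheta I,\qquad\vartheta=\frac{\varepsilon}{2N^2\bar\kappa}.$$
If $\kappa\ge\kappa^*$ and the run succeeds, the spectrum of $M(\lambda)$ lies in $[x_0,x_1]=[1-\varepsilon,\kappa+\varepsilon]$.

We test each candidate using the Chebyshev polynomial $\mathsf T_k$. Let
$$\pi(x)=x\,\mathsf T_k\Big(\frac{x_0+x_1-2x}{x_1-x_0}\Big).$$
On $[x_0,x_1]$ we have $|\pi|\le x_1$. Outside $[(1-\varepsilon)x_0,(1+\varepsilon)x_1]$, the argument of $\mathsf T_k$ has modulus at least $1+2\varepsilon x_0/x_1$. For a suitable $k=O(\sqrt{\kappa/\varepsilon}\,\log(N\kappa/\vartheta))$, we thus have $|\pi(x)|\ge4x_1\sqrt N$ at all such points $x\ge\vartheta$.

Since $\pi(0)=0$, we have $|\pi(M(\lambda))|=|\pi(\Lambda^{1/2}H\Lambda^{1/2})|$. Estimate the square of this number within a factor of two by (4), and accept if the estimate is at most $2Nx_1^2$.

Every accepted candidate has condition number at most $(1+O(\varepsilon))\kappa$. A candidate is accepted no later than the first $\kappa\ge\kappa^*$. There are $O(1+\varepsilon^{-1}\log\bar\kappa)$ trials, and we divide $\delta$ among them. ∎

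### 4.2 The Lower Bound

We use two known facts. Let $G_d$ be a $d\times d$ standard Gaussian matrix, and let $W=G_dG_d^T/d$.

- (Edelman [7]) For $x>0$, $\Pr(d^2\operatorname{eig}_{\min}W\ge x)\to\exp(-x/2-\sqrt x)$ as $d\to\infty$.
- (Braverman, Hazan, Simchowitz and Woodworth [4]) After $k<d$ adaptive products with $W$, there is a matrix $\tilde W$ that is independent of the queries and answers, is distributed as $G_{d-k}G_{d-k}^T/d$, and satisfies $\operatorname{eig}_{\min}W\le\operatorname{eig}_{\min}\tilde W$.

**Theorem 3** *There is a constant $c>0$ such that, for all sufficiently large $\bar\kappa$, no algorithm in the setting of Theorem 1 has the following property: on every instance with $p=2$ and $\kappa^*\le\bar\kappa$, with probability at least $1-c$, it finds $\lambda$ with $\operatorname{cond}M(\lambda)\le\frac32\kappa^*$ within $c\sqrt{\bar\kappa}$ products.*

*Proof* Let $d$ be even and $\mu_0=1/(20d^2)$. Take
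$$A=\operatorname{diag}(W,1,1),\quad V_1V_1^T=\operatorname{diag}(I/5,0,1),\quad V_2V_2^T=\operatorname{diag}(0,\mu_0,1).$$
The two subspaces overlap in the last coordinate. With probability $1-o(1)$, we have $\|W\|\le5$ and $d/7\le\operatorname{tr}M_1\le2d/7$, so the trace estimates can be fixed in advance.

On that event, put $\mu=\operatorname{eig}_{\min}W/5$ and normalize $\lambda_1+\lambda_2=1$. Then
$$\operatorname{cond}M(\lambda)=\frac1{\min\{\lambda_1\mu,\lambda_2\mu_0\}},\qquad\kappa^*=\frac1\mu+\frac1{\mu_0}.$$
If $d^2\operatorname{eig}_{\min}W\ge1$, then $\mu\ge4\mu_0$, and success requires $\lambda_2\ge8/15$. If $d^2\operatorname{eig}_{\min}W\le1/16$, then $\mu\le\mu_0/4$, and success requires $\lambda_1\ge8/15$.

Stop the algorithm after $d/2$ products. By the two facts, there are constants $p_1,p_2\in(0,1)$ with the following properties for large $d$. The first event has probability at least $p_1$. The second has conditional probability at least $p_2$, given everything the algorithm has seen.

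Let $\beta$ be the probability that the algorithm returns $\lambda_2>1/2$. Its failure probability is at least
$$(p_1-\beta)_++p_2\beta-o(1)\ge p_1p_2-o(1).$$
Fix $x>0$ so small that $\Pr(d^2\operatorname{eig}_{\min}W<x)\le p_1p_2/4$ for large $d$. The remaining instances have $\kappa^*\le(20+5/x)d^2$, and on one of them the algorithm fails with probability greater than $p_1p_2/2$. Taking the largest even $d$ with $(20+5/x)d^2\le\bar\kappa$ proves the theorem. ∎

## 5 Conclusion

For a quadratic objective and any overlapping decomposition with factored local solvers, nearly optimal step sizes can be computed in $\tilde O(\sqrt{\kappa^*})$ PSC rounds, given the rough information in Theorem 1. The exponent is optimal, and the step sizes serve every right-hand side. The same method handles mixed packing–covering programs, with the covering width $\kappa$ in place of $\kappa^*$.

The hidden powers of the logarithm and of $1/\varepsilon$ are large, and we have made no numerical experiments. Theorem 2 does not give a width-independent iteration count, so that question from [15] is not settled here. The optimal overlapping scheme for an objective with a nonsmooth term is also outside the scope of these results.
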